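\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ax}{Axiom}
\renewcommand{\theax}{\Roman{ax}}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\id}{\mathds{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\STAB}{\mathrm{STAB}}
\newcommand{\stein}{\mathrm{Stein}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\re}{Re}

\title{A single-copy generalised quantum Stein's lemma\\ for weakly resourceful full-rank states}
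\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the generalised quantum Stein's lemma, the best error exponent for telling many copies of a state $\rho$ from all separable states is the regularised relative entropy of entanglement $E_R^\infty(\rho)$, a limit over arbitrarily many copies. We determine this limit on a non-empty open set of entangled states in every finite dimension. Suppose that $\rho$ has full rank and that $E_R^\infty(\rho)\le(\ln 2-\frac12)\lmin(\rho)$, in nats, where $\lmin$ is the smallest eigenvalue. Then separable states that are correlated across the copies are no harder to rule out than i.i.d.\ ones, even at second order, and $E_R^\infty(\rho)$ is the value of a single-copy variational problem over holomorphic matrix functions. For such $\rho$ we also prove that $E_R^\infty(\rho\otimes\omega)=E_R^\infty(\rho)+E_R^\infty(\omega)$ for every finite-dimensional bipartite state $\omega$. On $m\times m$ systems with $m\geq 3$, our threshold for the validity of the formula is optimal up to a universal factor. With a different constant, the formula holds for all families of free states that obey standard closure axioms and are stable under weak filtering, stabiliser states included. The main step is a maximum principle that keeps the optimal witnesses uniformly close to the identity.
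\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Suppose that a device is meant to emit independent copies of an entangled state $\rho$, and that we want to exclude the possibility that it emits no entanglement at all. A faulty device need not behave in the same way in every round, or independently from round to round. The problem is thus an instance of composite quantum hypothesis testing.

Let $\HH$ be a Hilbert space of finite dimension $d$. Let $\cA=(\cA_n)_n$ and $\cB=(\cB_n)_n$ be sequences of sets of states on $\HH^{\otimes n}$, the null and the alternative hypothesis. The smallest type II error compatible with a type I error of at most $\e$, and the associated Stein exponent, are
\begin{align}
\beta_\e(\cA_n\|\cB_n)&:=\min\Big\{\sup_{\sigma_n\in\cB_n}\Tr\sigma_nE:\ 0\le E\le\id,\ \inf_{\rho_n\in\cA_n}\Tr\rho_nE\ge1-\e\Big\},\\
\stein(\cA\|\cB)&:=\lim_{\e\to0^+}\liminf_{n\to\infty}\Big\{-\frac1n\log\beta_\e(\cA_n\|\cB_n)\Big\}.
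\end{align}
All logarithms are natural. When $\cA_n=\{\rho^{\otimes n}\}$ we write $\stein(\rho\|\cB)$.

Let $\FF=(\FF_n)_n$ be the free states of a resource theory, for instance the separable states $\SEP$ or the stabiliser states $\STAB$. The generalised quantum Stein's lemma~\cite{BP1,HY,GQSL} says that
\begin{equation}\label{gqsl}
\stein(\rho\|\FF)=D^\infty(\rho\|\FF):=\liminf_{n\to\infty}\frac1nD(\rho^{\otimes n}\|\FF_n).
\end{equation}
Here $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$, and a set in the second argument stands for a minimisation over it. For separable states we write $E_R=D(\cdot\|\SEP_1)$ and $E_R^\infty=D^\infty(\cdot\|\SEP)$. The function $E_R^\infty$ fixes all conversion rates in the reversible theory of entanglement under asymptotically non-entangling operations~\cite{BP2}, so one would very much like to evaluate it.

There are two separate obstacles. The first is non-commutativity. Already for the composite i.i.d.\ alternative
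\begin{equation}
\FF_1^\iid:=\big(\FF_1^{\otimes n,\iid}\big)_n,\qquad \FF_1^{\otimes n,\iid}:=\{\sigma^{\otimes n}:\sigma\in\FF_1\},
\end{equation}
the Stein exponent can be smaller than $D(\rho\|\FF_1)$~\cite{BBH,MSW}. The second is that $\SEP$ is \emph{genuinely correlated}: each party may entangle its own $n$ systems, and this can lower the exponent further~\cite{VW}.

The exact evaluations of $E_R^\infty$ and of its PPT variant that we know of concern symmetric or otherwise special families of states~\cite{Aud01,RT,Brinster}. More is known when the polar sets of the $\FF_n$ are closed under tensor products. In that case there are convergence rates~\cite{FFF}, and Beigi, Rubboli and Tomamichel~\cite{BRT} have proved that $D^\infty$ is additive and have given a single-copy criterion for $D^\infty(\rho\|\FF)=D(\rho\|\FF_1)$. That assumption excludes $\SEP$ and $\STAB$. The additivity of $E_R^\infty$ is recorded in~\cite{BRT} as a long-standing open question.

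Correlations cause less trouble in the \emph{null} hypothesis. Building on~\cite{LBR}, Lami~\cite{Lami} obtained regularised formulas for a genuinely correlated null hypothesis against a composite i.i.d.\ or arbitrarily varying alternative. His proof measures the copies in blocks. It rests on a filtering axiom, which goes back to Piani~\cite{Piani} (see also~\cite{BHLP}): conditioning on a measurement operator close to the identity preserves the free states. That paper closes by asking what happens when the alternative is the correlated hypothesis, and it doubts that a reduction by measurements can work there. Stein's lemmas with a composite null and a correlated alternative have since been proved~\cite{LRT,GLHL}, as have sample complexity bounds~\cite{GL}. The Stein exponents in these works remain regularised.

\subsection{Our contribution}

We show that the filtering axiom does control a correlated alternative, provided that $\rho$ has full rank and $D^\infty(\rho\|\FF)$ is at most an explicit multiple of $\lmin(\rho)$. For these states, Theorem~\ref{main} gives
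\begin{equation}\label{summary}
\stein(\rho\|\FF)=\stein\big(\rho\,\big\|\,\FF_1^\iid\big)=\Delta(\rho\|\FF_1),
\end{equation}
where $\Delta$ is a variational quantity that involves only operators on one copy of $\HH$. These are exact identities, and they hold on a neighbourhood of every full-rank free state. The two testing problems also have the same second-order term, and block measurements approach their common exponent. Table~\ref{tab} places the result among earlier ones.

For entanglement, the multiple is $\log2-\frac12$ in every dimension, and $E_R^\infty$ is additive as soon as \emph{one} of the two states satisfies the condition (Corollary~\ref{ent}). Werner states show that the threshold for~\eqref{summary} cannot be improved by more than a universal factor (Proposition~\ref{sharp}). We also treat magic (Corollary~\ref{magic}) and, under the same condition on the closest null state, pairs of hypotheses that are both correlated (Corollary~\ref{double}).

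\begin{table}[h]\centering\small
\begin{tabular}{llll}\toprule
Result&Alternative hypothesis&States $\rho$&Exponent\\\midrule
\cite{BBH,Lami}&i.i.d.\ or arbitrarily varying&all&regularised\\
\cite{HY,GQSL}&includes $\SEP$ and $\STAB$&all&regularised\\
\cite{FFF}&tensor-closed polars&all&regularised\\
\cite{BRT}&tensor-closed polars&those passing a criterion&$D(\rho\|\FF_1)$\\
\cite{RT}&$\SEP$&special families&$D(\rho\|\FF_1)$\\
Theorem~\ref{main}&includes $\SEP$ and $\STAB$&full rank, obeying~\eqref{weak}&$\Delta(\rho\|\FF_1)$\\\bottomrule
\end{tabular}
\caption{Some expressions for the Stein exponent with null hypothesis $\rho^{\otimes n}$.}\label{tab}
\end{table}

The proof has two parts. In the first, we solve the i.i.d.\ problem by complex interpolation. This draws on the trace inequalities of~\cite{SBT}, on matrix spectral factorisation~\cite{WM,HL}, and on the use of geometric means in~\cite{MSW,FMVW}. The pairing of an extremal holomorphic map with a dual one is in the spirit of Lempert~\cite{Lempert}. The outcome is a family of optimal witnesses $\Xi(t)$, $t\in\mathbb R$.

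To carry the solution over to $\FF$, we need almost every $\Xi(t)$ to be a weak filter. Closeness to the identity on average would not give an exact result. The second part, which is the main new step, supplies a pointwise bound (Proposition~\ref{pointwise}). It combines a conservation law, due to invariance under translations in $t$, with the maximum principle.

\section{Main results}

We impose two axioms on a sequence $\FF=(\FF_n)_n$ of sets of states on $\HH^{\otimes n}$.

\begin{ax}\label{ax1}
Each $\FF_n$ is closed, convex, and invariant under permutations of the tensor factors. The set $\FF_1$ contains a full-rank state, and $\sigma^{\otimes n}\in\FF_n$ for all $\sigma\in\FF_1$.
\end{ax}

\begin{ax}\label{ax2}
There is $r\in(0,1]$ such that, for all $n$, all $\sigma_{n+1}\in\FF_{n+1}$, and all Hermitian $Y$ on $\HH$ with $\|Y-\id\|_2\le r$,
\[
\Tr_{n+1}\big[\sigma_{n+1}(\id^{\otimes n}\otimes Y)\big]\in\cone(\FF_n):=\{a\sigma_n:\ a\ge0,\ \sigma_n\in\FF_n\}.
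\]
\end{ax}

Here $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Axiom~\ref{ax2} is the single-site case of~\cite[Axiom~Q.IV]{Lami}, with the size of the neighbourhood made explicit. We call a state $\rho$ \emph{weakly resourceful} if
\begin{equation}\label{weak}
\rho>0\quad\text{and}\quad D^\infty(\rho\|\FF)\le\kappa(r)\,\lmin(\rho),\qquad\text{where}\quad\kappa(r):=\log(1+r)-\frac r{1+r}>0 .
\end{equation}
To verify the inequality, it is enough to find one $\sigma\in\FF_1$ with $D(\rho\|\sigma)\le\kappa(r)\lmin(\rho)$. In particular, every full-rank free state has a neighbourhood of weakly resourceful states.

We now define the single-copy quantity. Let $\UU$ be the class of bounded holomorphic operator-valued functions on the strip $|\re z|<1$ that are unitary on the imaginary axis and equal to $\id$ at the origin. Such functions have boundary values almost everywhere. We call $X\in\UU$, with values acting on $\HH$, \emph{admissible} if
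\begin{equation}
X(1+it)X(1+it)^\dag\in\FF_1\qquad\text{for almost every }t\in\mathbb R .
\end{equation}
The operator $X'(0)$ is Hermitian, and for a state $\rho>0$ we set
\begin{equation}\label{Delta}
\Delta(\rho\|\FF_1):=\min_{X\text{ admissible}}\Tr\rho\big(\log\rho-2X'(0)\big).
\end{equation}
We will prove that there is exactly one minimiser.

One can read~\eqref{Delta} as a minimisation over \emph{curves} of single-copy free states. Indeed, by the Wiener--Masani theorem~\cite{WM}, each measurable and uniformly positive definite curve $t\mapsto\sigma(t)\in\FF_1$ arises from exactly one admissible $X$. A constant curve corresponds to $X(z)=\sigma^{z/2}$ and has value $D(\rho\|\sigma)$. Hence $\Delta(\rho\|\FF_1)\le D(\rho\|\FF_1)$.

\begin{thm}\label{main}
Let $\FF$ satisfy Axioms~\ref{ax1} and~\ref{ax2}, and let $\rho$ be weakly resourceful in the sense of~\eqref{weak}. Let $X$ be the minimiser in~\eqref{Delta}, and put
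\[
H:=\log\rho-2X'(0),\qquad\Delta:=\Delta(\rho\|\FF_1)=\Tr\rho H,\qquad V:=\Tr\rho H^2-\Delta^2 .
\]
\begin{enumerate}
\item[(a)] For every $n$,
\begin{equation}\label{sandwich}
n\Delta\le D(\rho^{\otimes n}\|\FF_n)\le D\big(\rho^{\otimes n}\,\big\|\,\co(\FF_1^{\otimes n,\iid})\big)\le n\Delta+(d^2-1)\log(n+1).
\end{equation}
\item[(b)] For every $\e\in(0,1)$, and for both $\cB_n=\FF_n$ and $\cB_n=\FF_1^{\otimes n,\iid}$,
\begin{equation}\label{second}
-\log\beta_\e(\rho^{\otimes n}\|\cB_n)=n\Delta+\sqrt{nV}\,\Phi^{-1}(\e)+o(\sqrt n),
\end{equation}
where $\Phi$ is the standard normal distribution function. In particular,~\eqref{summary} holds.
\item[(c)] For every $k$, the exponent $\Delta-\frac1k\big(1+(d^2-1)\log(k+1)\big)$ is achieved against $\FF$, with vanishing type I error, by measuring one fixed observable on each block of $k$ copies and comparing the sum of the outcomes with a threshold.
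\end{enumerate}
\end{thm}

The optimisation in~\eqref{Delta} is over a function space, so it is not a finite-dimensional program. Part~(a), however, approximates its value by finite-dimensional convex programs with an explicit error.

\begin{cor}\label{ent}
Let $\rho$ be a full-rank state of a finite-dimensional bipartite system $AB$ such that
\begin{equation}\label{weakent}
E_R^\infty(\rho)\le\big(\log2-\tfrac12\big)\lmin(\rho).
\end{equation}
\begin{enumerate}
\item[(a)] Theorem~\ref{main} applies with $\FF=\SEP$. In particular, $E_R^\infty(\rho)=\Delta(\rho\|\SEP_1)$.
\item[(b)] Let $\omega$ be any state of any finite-dimensional bipartite system $A'B'$, and let $\eta$ be a state of $AA':BB'$ with marginals $\rho$ and $\omega$. Then
\[
E_R^\infty(\eta)\ge E_R^\infty(\rho)+E_R^\infty(\omega)=E_R^\infty(\rho\otimes\omega).
\]
\end{enumerate}
\end{cor}

If one adds white noise to any entangled state, it becomes separable at a full-rank point. It therefore satisfies~\eqref{weakent} throughout an interval of noise levels on which it is still entangled. No symmetry is involved, and PPT entangled states are covered as well.

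\begin{cor}\label{magic}
Let $\HH$ consist of $N$ qubits, and let $\STAB_n$ be the convex hull of the pure stabiliser states on $\HH^{\otimes n}$. Theorem~\ref{main} applies with $\FF=\STAB$ to every full-rank $\rho$ with $D^\infty(\rho\|\STAB)\le2^{-N}(\log2-\frac12)\lmin(\rho)$.
\end{cor}

In the next statement both hypotheses may be genuinely correlated. For example, $\FF$ may be $\SEP$, and $\cA_n$ may consist of the outputs of $n$ uses of a noisy channel on arbitrary entangled inputs.

\begin{cor}\label{double}
Let $\cA$ and $\FF$ both satisfy Axioms~\ref{ax1} and~\ref{ax2}, possibly with different radii. Assume that $D^\infty(\cdot\|\FF)$ attains its minimum over $\cA_1$ at a state $\rho$ that is weakly resourceful with respect to $\FF$. Then, for all $\e\in(0,1)$,
\[
\lim_{n\to\infty}\Big\{-\frac1n\log\beta_\e(\cA_n\|\FF_n)\Big\}=\Delta(\rho\|\FF_1).
\]
\end{cor}

Finally, the threshold in~\eqref{weakent} has the right order, and $\Delta$ cannot be replaced by $E_R$.

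\begin{prop}\label{sharp}
\begin{enumerate}
\item[(a)] There are numbers $c_m<9$, $m\ge3$, with $c_m\to2$, such that the identity $E_R^\infty(\rho)=\Delta(\rho\|\SEP_1)$ can fail on $\mathbb C^m\otimes\mathbb C^m$ if the constant in~\eqref{weakent} is replaced by any number larger than $c_m$.
\item[(b)] If both local dimensions are at least $2$, there is a non-empty open set of full-rank states that satisfy~\eqref{weakent} and have $E_R^\infty(\rho)<E_R(\rho)$.
\end{enumerate}
\end{prop}

\section{Notation}

We write $\|\cdot\|_\infty$ for the operator norm and $Y^{-\dag}$ for $(Y^\dag)^{-1}$. The sum of the $n$ single-site copies of $Y$ on $\HH^{\otimes n}$ is $Y^{(n)}$. We also set
\[
h(Y):=\max_{\tau\in\FF_1}\Tr\tau Y,\qquad N_n:=(n+1)^{d^2-1}.
\]

Let $\St:=\{0<\re z<1\}$, with boundary lines $\ell_0=i\mathbb R$ and $\ell_1=1+i\mathbb R$. We use standard facts about Hardy spaces~\cite{Duren}, transported to $\St$ by a conformal map. The most frequent is the \emph{three-lines theorem}. If $\Psi$ is bounded and holomorphic on $\St$, and its boundary values have norm at most $a$ almost everywhere on $\ell_0$ and at most $b$ almost everywhere on $\ell_1$, then $\|\Psi(x+iy)\|\le a^{1-x}b^x$. This holds for any norm on matrices.

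We use the symbol $\UU$ for functions acting on any finite-dimensional Hilbert space. By the identity theorem, every $\Gamma\in\UU$ satisfies
\begin{equation}\label{reflect}
\Gamma(z)^{-1}=\Gamma(-\bar z)^\dag .
\end{equation}
Hence $\Gamma^{-1}$ is bounded, the boundary values of $\Gamma$ are invertible, and $\Gamma'(0)$ is Hermitian. The class $\UU$ is closed under products, inverses and tensor products, and it contains $P^{z/2}$ for every $P>0$. By~\eqref{reflect}, the logarithms of $\Gamma(s)\Gamma(s)^\dag$ and $\Gamma(s)^\dag\Gamma(s)$ are odd functions of the real variable $s$. Therefore
\begin{equation}\label{odd}
\log\big(\Gamma(s)\Gamma(s)^\dag\big)=2s\Gamma'(0)+O(s^3),\qquad\log\big(\Gamma(s)^\dag\Gamma(s)\big)=2s\Gamma'(0)+O(s^3).
\end{equation}

Taking convex hulls of the hypotheses does not change $\beta_\e$. For convex sets, the minimax theorem gives~\cite[Lemma~31]{FFF}
\begin{equation}\label{minimax}
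\beta_\e(\cA_n\|\cB_n)=\sup_{\rho_n\in\cA_n,\ \sigma_n\in\cB_n}\beta_\e(\rho_n\|\sigma_n).
\end{equation}

Consider full-rank states with spectral decompositions $\eta=\sum_ja_j|e_j\rangle\langle e_j|$ and $\sigma=\sum_kb_k|f_k\rangle\langle f_k|$. Their \emph{Nussbaum--Szko\l a variable}~\cite{NS} is the random variable $Z$ that takes the value $Z_{jk}=\log(a_j/b_k)$ with probability $a_j|\langle e_j|f_k\rangle|^2$. It satisfies $\mathbb E\,e^{-sZ}=\Tr\eta^{1-s}\sigma^s$. The first part of the next lemma is due to Li~\cite{Li}, and the second is a variant of his converse.

\begin{lemma}\label{li}
Let $\gamma\in\mathbb R$. There is a projector $E$ with $\Tr\sigma E\le e^{-\gamma}$ and $\Tr\eta E\ge\Pr\{Z\ge\gamma\}$. Conversely, every $0\le E\le\id$ satisfies
\[
\sqrt{\Tr\eta E}\le\sqrt{e^\gamma\Tr\sigma E}+\sqrt{\Pr\{Z>\gamma\}} .
\]
\end{lemma}

\begin{proof}
Order the $a_j$ increasingly, and let $Q_j$ be the spectral projector of $\sigma$ on $(0,e^{-\gamma}a_j]$. Let $E$ project onto the span of the vectors $Q_j|e_j\rangle$. Then $\langle e_j|E|e_j\rangle\ge\langle e_j|Q_j|e_j\rangle$, which gives $\Tr\eta E\ge\Pr\{Z\ge\gamma\}$. The $j$th Gram--Schmidt vector lies in the range of $Q_j$, so $\Tr\sigma E\le\sum_je^{-\gamma}a_j=e^{-\gamma}$.

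For the converse, set $A:=\sum_{j,k}\sqrt{a_j}\min\{1,e^{\gamma-Z_{jk}}\}\,|f_k\rangle\langle f_k|e_j\rangle\langle e_j|$. Then $\|\eta^{1/2}-A\|_2^2\le\Pr\{Z>\gamma\}$. Write $e^{-|u|/2}=\int e^{itu}\,d\nu(t)$, with $\nu$ a Cauchy distribution. We have
\[
e^{-\gamma/2}\sigma^{-1/2}A=\sum_{j,k}e^{-|Z_{jk}-\gamma|/2}|f_k\rangle\langle f_k|e_j\rangle\langle e_j|=\int e^{-it\gamma}\sigma^{-it}\eta^{it}\,d\nu(t).
\]
This is an average of unitaries, so $AA^\dag\le e^\gamma\sigma$. The claim follows from $\|E^{1/2}\eta^{1/2}\|_2\le\|E^{1/2}A\|_2+\|\eta^{1/2}-A\|_2$.
\end{proof}

\section{Proofs}

Throughout this section, $\FF$ satisfies Axioms~\ref{ax1} and~\ref{ax2}, and $\Delta(\rho)$ is short for $\Delta(\rho\|\FF_1)$.

\subsection{Weak filters and two interpolation bounds}

The filtering axiom enters through the following observation, in the style of~\cite{Piani,BHLP}.

\begin{lemma}\label{mult}
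Let $Y_1,\dots,Y_n$ be Hermitian, with $\|Y_j-\id\|_2\le r$. Then $\Tr[\sigma_n(Y_1\otimes\dots\otimes Y_n)]\le\prod_jh(Y_j)$ for all $\sigma_n\in\FF_n$.
\end{lemma}

\begin{proof}
Each $Y_j$ is positive semi-definite, as $r\le1$. Axiom~\ref{ax2} with $Y=\id$ and permutation invariance show that all marginals of $\sigma_n$ are free. Hence $\Tr_n[\sigma_n(\id\otimes Y_n)]=a\sigma_{n-1}$, with $\sigma_{n-1}\in\FF_{n-1}$ and $0\le a\le h(Y_n)$. Conclude by induction.
\end{proof}

The next lemma will give upper bounds on the relative entropy.

\begin{lemma}\label{upper}
Let $\KK$ be a compact set of positive semi-definite operators on $\HH$ that contains a positive definite one. For each $n$ there is a positive definite $B_n\in\co\{Y^{\otimes n}:Y\in\KK\}$ with the following property. If $\Gamma\in\UU$ and $\Gamma\Gamma^\dag\in\KK$ almost everywhere on $\ell_1$, then
\begin{equation}\label{dom}
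\big(\Gamma(s)\Gamma(s)^\dag\big)^{\otimes n}\le(N_nB_n)^s\quad(0\le s<1),\qquad 2\Gamma'(0)^{(n)}\le\log(N_nB_n).
\end{equation}
\end{lemma}

\begin{proof}
The real span of $\{Y^{\otimes n}:Y\in\KK\}$ has dimension $m\le\binom{n+d^2-1}{n}\le N_n$. Choose a basis $Y_1^{\otimes n},\dots,Y_m^{\otimes n}$ from this set whose determinant has the largest absolute value. By Cramer's rule, every $Y^{\otimes n}$ with $Y\in\KK$ has coordinates in $[-1,1]$ in this basis. Thus $Y^{\otimes n}\le N_nB_n$, where $B_n:=\frac1m\sum_jY_j^{\otimes n}$. In particular $B_n>0$.

The function $(N_nB_n)^{-z/2}\Gamma(z)^{\otimes n}$ has operator norm at most $1$ on $\ell_0$ and $\ell_1$, and hence on $\St$. At $z=s$ this is the first inequality. Both of its sides equal $\id$ at $s=0$, and differentiating there gives the second.
\end{proof}

The lower bounds come from an interpolation inequality of the type studied in~\cite{SBT}.

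\begin{lemma}\label{lower}
Let $\Gamma\in\UU$, and let $\sigma$ be a state with $\Tr[\sigma\,\Gamma^\dag\Gamma]\le1$ almost everywhere on $\ell_1$. For every state $\eta$ and every $s\in(0,1)$,
\begin{equation}\label{renyi}
\Tr\eta^{1-s}\sigma^s\le\Big(\Tr\eta\big(\Gamma(s)^\dag\Gamma(s)\big)^{-\frac1{1-s}}\Big)^{1-s}.
\end{equation}
Consequently $D(\eta\|\sigma)\ge2\Tr\eta\,\Gamma'(0)$.
\end{lemma}

\begin{proof}
Put $K:=(\Gamma(s)^\dag\Gamma(s))^{-1/(1-s)}$, so that $\Gamma(s)=UK^{-(1-s)/2}$ with $U$ unitary. Taking powers of $\eta$ and $\sigma$ on their supports, consider
\[
\Psi(z):=\eta^{(1-z)/2}K^{(1-z)/2}U^\dag\,\Gamma(z)\,\sigma^{z/2}.
\]
We have $\|\Psi\|_2^2\le\Tr\eta K$ on $\ell_0$, and $\|\Psi\|_2^2\le1$ almost everywhere on $\ell_1$. Since $\|\Psi(s)\|_2^2=\Tr\eta^{1-s}\sigma^s$, the three-lines theorem gives~\eqref{renyi}. Now apply $-\frac1s\log$ to both sides and let $s\to0^+$, using~\eqref{odd}.
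\end{proof}

\subsection{The extremal function}

Given a state $\rho>0$ and an admissible $X$, define the \emph{witnesses}
\begin{equation}
\Xi(t):=X(1+it)^{-\dag}\,\rho\,X(1+it)^{-1}>0 .
\end{equation}
We say that $X$ is \emph{extremal for $\rho$} if $h(\Xi(t))\le1$ for almost every $t$. For $X(z)=\sigma^{z/2}$ this is the additivity criterion of~\cite{BRT}, which may or may not hold. Once the curve of free states is allowed to move, the condition can always be met.

\begin{prop}\label{exist}
For every state $\rho>0$ there is an admissible $X$ that is extremal for $\rho$. It is the unique minimiser in~\eqref{Delta}.
\end{prop}

\begin{proof}
Let $\lambda:=\lmin(\rho)$, and fix $\tau_0\in\FF_1$ with $c:=\lmin(\tau_0)>0$. We solve an extremal problem at an interior point $s\in(0,\frac12]$, and then let $s$ tend to $0$.

\smallskip\noindent\emph{Step 1: a saddle point.}
Map the unit disc conformally onto $\St$, sending $0$ to $s$. Let $\mu$ be the image of normalised arc length. It is equivalent to Lebesgue measure on $\ell_0\cup\ell_1$. Let $\mathsf H^p\subseteq L^p(\mu)$ be the corresponding Hardy spaces of functions with values in the operators on $\HH$.

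Let $F$ range over the elements of $\mathsf H^2$ with $F(s)=\rho^{1/2}$. Let $W$ range over the elements of $L^\infty(\mu)$ with $W=\id$ on $\ell_0$ and $W\in\FF_1$ on $\ell_1$, which form a convex and weak$^*$ compact set. The functional
\[
J(F,W):=\int\Tr[FWF^\dag]\,d\mu
\]
is convex and continuous in $F$, and affine and weak$^*$ continuous in $W$. By Sion's theorem, $\inf_F\max_WJ=\max_W\inf_FJ$. The infimum on the left is attained, because $\max_WJ(F,W)$ is convex, lower semi-continuous, and at least $c\|F\|_{L^2}^2$. Hence $J$ has a saddle point $(F,W)$.

\smallskip\noindent\emph{Step 2: factorisation.}
We follow the projection argument of Helson and Lowdenslager~\cite{HL}. Optimality of $F$ gives $\int\Tr[F_0WF^\dag]\,d\mu=0$ for all $F_0\in\mathsf H^2$ with $F_0(s)=0$. Therefore $R:=WF^\dag$ belongs to $\mathsf H^2$. The function $FR\in\mathsf H^1$ has the positive semi-definite boundary values $FWF^\dag$, so it is a constant $M\ge0$.

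If $v^\dag Mv=0$, then $v^\dag F$ vanishes almost everywhere on $\ell_0$, and hence identically. As $F(s)$ is invertible, $v=0$. So $M>0$. Put $X_s:=RM^{-1/2}$. Then $X_s^{-1}=M^{-1/2}F$, and
\begin{equation}\label{factor}
X_sX_s^\dag=W\ \text{ almost everywhere on }\ell_0\cup\ell_1,\qquad M=X_s(s)^\dag\rho\,X_s(s).
\end{equation}
Functions in $\mathsf H^2$ are Poisson integrals of their boundary values. Hence $\|X_s\|_\infty\le1$ on $\St$, and $\Tr M\le1$.

Let $\omega_s:=M/\Tr M$ and $\tau\in\FF_1$. Replacing $W$ by $\tau$ on a measurable subset of $\ell_1$ cannot increase $J$. So $\Tr F\tau F^\dag\le\Tr M$ almost everywhere on $\ell_1$, which can be written as
\begin{equation}\label{star}
\big\|\omega_s^{1/2}X_s(z)^{-1}\tau^{1/2}\big\|_2\le1 .
\end{equation}
The same bound holds on $\ell_0$, where $X_s$ is unitary. It therefore holds for all $z\in\St$.

\smallskip\noindent\emph{Step 3: uniform bounds.}
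Let $\lambda_s:=\lmin(\omega_s)$. Taking $\tau=\tau_0$ in~\eqref{star} gives $\|X_s^{-1}\|_\infty^2\le(c\lambda_s)^{-1}$ on $\St$. By the three-lines theorem, $\|X_s(s)^{-1}\|_\infty^2\le(c\lambda_s)^{-s}$. With~\eqref{factor} this yields $\lambda_s\ge\lambda(c\lambda_s)^s\ge\lambda\sqrt{c\lambda_s}$. Hence $\lambda_s\ge c\lambda^2$ and $\|X_s^{-1}\|_\infty\le(c\lambda)^{-1}$.

The bounded holomorphic function $X_s(-\bar z)^{-\dag}$ on $-1<\re z<0$ has the same boundary values on $\ell_0$ as $X_s$. By Morera's theorem, the two join to a holomorphic function on $|\re z|<1$. It is unitary on $\ell_0$ and bounded by $(c\lambda)^{-1}$. Let $U:=X_s(0)^\dag$, and replace $X_s$, $M$, $\omega_s$ by $X_sU$, $U^\dag MU$, $U^\dag\omega_sU$. This preserves~\eqref{factor} and~\eqref{star}, and now $X_s\in\UU$.

\smallskip\noindent\emph{Step 4: the limit.}
By Montel's theorem, $X_s$ converges locally uniformly to some $X\in\UU$ along a sequence $s\to0$. Then $X_s(s)\to\id$, so $\omega_s\to\rho$. For every $Y\ge0$, the three-lines theorem applied to $Y^{1/2}X_s$ gives
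\[
\Tr\big[Y\,X_s(x+it)X_s(x+it)^\dag\big]\le(\Tr Y)^{1-x}h(Y)^x .
\]
In this inequality and in~\eqref{star}, let first $s\to0$ and then $x\to1$. At every $t$ where $X(1+it)$ exists, and with $\sigma(t):=X(1+it)X(1+it)^\dag$, we obtain
\[
h(\Xi(t))\le1,\qquad\Tr Y\sigma(t)\le h(Y)\quad\text{for all }Y\ge0 .
\]
The second condition says that no hyperplane separates $\sigma(t)$ from the closed convex set $\{\tau-P:\tau\in\FF_1,\ P\ge0\}$. So $\sigma(t)\le\tau$ for some $\tau\in\FF_1$. But then $1\ge\Tr\tau\,\Xi(t)\ge\Tr\sigma(t)\Xi(t)=\Tr\rho=1$. Since $\Xi(t)>0$, this forces $\sigma(t)=\tau$. Thus $X$ is admissible and extremal.

\smallskip\noindent\emph{Step 5: minimality and uniqueness.}
Let $\tilde X$ be admissible, and put $\Psi:=\rho^{1/2}X^{-1}\tilde X$. Then $\|\Psi\|_2=1$ on $\ell_0$. By extremality, $\|\Psi\|_2\le1$ almost everywhere on $\ell_1$, and hence on $\St$. The derivative of $\|\Psi\|_2^2$ at $0$ in the real direction is therefore non-positive. It equals $2\Tr\rho(\tilde X'(0)-X'(0))$, so $X$ is a minimiser.

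If this derivative vanishes, Hopf's boundary point lemma shows that the subharmonic function $\|\Psi\|_2^2$ is constant. Its Laplacian is $4\|\Psi'\|_2^2$, so $\Psi$ is constant and $\tilde X=X$.
\end{proof}

From now on, $X$ denotes the extremal function of $\rho$, and
\begin{equation}\label{G}
G(z):=\rho^{z/2}X(z)^{-1}\in\UU,\qquad H_\rho:=2G'(0)=\log\rho-2X'(0).
\end{equation}
Note that $G(1+it)^\dag G(1+it)=\Xi(t)$ and that $\Delta(\rho)=\Tr\rho H_\rho$.

\begin{lemma}\label{iid}
For every state $\rho>0$ and every $n$,
\[
n\Delta(\rho)\le D\big(\rho^{\otimes n}\,\big\|\,\co(\FF_1^{\otimes n,\iid})\big)\le n\Delta(\rho)+\log N_n .
\]
The function $\Delta$ is continuous on the set of full-rank states.
\end{lemma}

\begin{proof}
The upper bound is Lemma~\ref{upper} with $\KK=\FF_1$ and $\Gamma=X$. If $\sigma_n\in\co(\FF_1^{\otimes n,\iid})$, then $\Tr\sigma_n\Xi(t)^{\otimes n}\le1$ by extremality. Lemma~\ref{lower} with $\Gamma=G^{\otimes n}$ gives $D(\eta^{\otimes n}\|\sigma_n)\ge n\Tr\eta H_\rho$ for every state $\eta$. The case $\eta=\rho$ is the lower bound.

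For general $\eta>0$, combine the same inequality with the upper bound for $\eta$, and let $n\to\infty$. This gives $\Delta(\eta)=\max_{\rho>0}\Tr\eta H_\rho$. So $\Delta$ is convex and finite on a relatively open convex set, and hence continuous there.
\end{proof}

\subsection{A pointwise bound on the witnesses}

Nothing so far prevents $\Xi(t)$ from being far from the identity at some values of $t$. We now rule this out when $\Delta(\rho)$ is small. Note the order of the factors in the next statement: the state $X^\dag X$ is unitarily equivalent to the free state $XX^\dag$, but it need not be free itself.

\begin{prop}\label{pointwise}
Let $X$ be extremal for $\rho>0$. For almost every $t$,
\begin{equation}
D\big(\rho\,\big\|\,X(1+it)^\dag X(1+it)\big)\le\Delta(\rho).
\end{equation}
\end{prop}

\begin{proof}
We first compare $X$ with its translates. For $a\in\mathbb R$, the function $\rho^{1/2}X(z)^{-1}X(z+ia)$ has Hilbert--Schmidt norm $1$ on $\ell_0$. At almost every point $1+it$ of $\ell_1$, its squared norm is the expectation of $\Xi(t)$ in a free state, and so is at most $1$. By the three-lines theorem,
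\begin{equation}\label{translate}
\big\|\rho^{1/2}X(z)^{-1}X(z+ia)\big\|_2^2\le1\qquad(z\in\St,\ a\in\mathbb R).
\end{equation}
Equality holds at $a=0$, so the derivative in $a$ vanishes there. This says that the holomorphic function $\Tr[\rho X(z)^{-1}X'(z)]$ is real on $\St$. It is therefore constant, and we have the conservation law
\begin{equation}\label{conserve}
\Tr\big[\rho X(z)^{-1}X'(z)\big]=\Tr\rho X'(0).
\end{equation}

Next we compare $X$ with a constant curve on a narrower strip. Fix $w=x+it\in\St$, and put $P:=X(w)^\dag X(w)$. On $0\le\re z\le x$, consider the bounded holomorphic function
\[
\Psi(z):=\rho^{1/2}X(z)^{-1}X(w)\,P^{(z-w)/(2x)} .
\]
Since $X(w)P^{-1/2}$ is unitary, $\|\Psi\|_2=1$ on $\ell_0$. On the line $\re z=x$ the last factor is unitary, so $\|\Psi\|_2\le1$ by~\eqref{translate}. Hence $\|\Psi\|_2\le1$ on the whole narrower strip.

At the point $w$ of the right-hand edge we have $\Psi(w)=\rho^{1/2}$, which has norm $1$. The derivative of $\|\Psi\|_2^2$ at $w$ in the real direction is thus non-negative. Using~\eqref{conserve}, this reads
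\[
0\le2\re\Tr\Big[\rho\Big(-X(w)^{-1}X'(w)+\frac{\log P}{2x}\Big)\Big]=-2\Tr\rho X'(0)+\frac1x\Tr\rho\log P .
\]
Let $x\to1$ at a value of $t$ where $X(1+it)$ exists. We get $-\Tr\rho\log\big(X(1+it)^\dag X(1+it)\big)\le-2\Tr\rho X'(0)$. Adding $\Tr\rho\log\rho$ to both sides proves the claim.
\end{proof}

\begin{lemma}\label{ball}
If $\rho>0$ and $\Delta(\rho)\le\kappa(r)\lmin(\rho)$, then $\|\Xi(t)-\id\|_2\le r$ for almost every $t$.
\end{lemma}

\begin{proof}
Fix $t$ as in Proposition~\ref{pointwise}. Let $P:=X(1+it)^\dag X(1+it)$, which we may assume to be a state, and let $\lambda:=\lmin(\rho)$. The function $Q\mapsto\Tr[(\rho-\lambda\id)\log Q]$ is concave on positive definite operators. It therefore lies below its tangent at $Q=\rho$:
\[
\Tr\big[(\rho-\lambda\id)(\log P-\log\rho)\big]\le\Tr\big[(\id-\lambda\rho^{-1})(P-\rho)\big]=\lambda\big(d-\Tr\rho^{-1}P\big).
\]
Let $\xi_1,\dots,\xi_d$ be the eigenvalues of $\Xi(t)$. They satisfy $\prod_j\xi_j=\det\rho/\det P$ and $\sum_j\xi_j^{-1}=\Tr\rho^{-1}P$. With $\psi(\xi):=\log\xi+\xi^{-1}-1$, the last inequality becomes $\lambda\sum_j\psi(\xi_j)\le D(\rho\|P)$. By Proposition~\ref{pointwise},
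\[
\sum_j\psi(\xi_j)\le\kappa(r)=\psi(1+r).
\]
The function $\psi$ is non-negative, and strictly increasing on $[1,\infty)$. So $\xi_j\le1+r$ for all $j$. Moreover,
\begin{equation}\label{psi}
\frac{\psi(\xi)}{(\xi-1)^2}=\int_0^1\frac{v\,dv}{(1+v(\xi-1))^2}
\end{equation}
is decreasing in $\xi>0$. Hence $(\xi_j-1)^2\le r^2\psi(\xi_j)/\psi(1+r)$, and summing over $j$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}[Proof of part (a)]
Assume first that
\begin{equation}\label{strong}
\Delta(\rho)\le\kappa(r)\lmin(\rho).
\end{equation}
Lemmas~\ref{ball} and~\ref{mult}, together with extremality, give
\begin{equation}\label{key}
\Tr\big[\sigma_n\,\Xi(t)^{\otimes n}\big]\le1\qquad\text{for all }\sigma_n\in\FF_n\text{ and almost every }t .
\end{equation}
By Lemma~\ref{lower} with $\Gamma=G^{\otimes n}$,
\begin{equation}\label{linear}
D(\eta_n\|\FF_n)\ge\Tr\eta_nH_\rho^{(n)}\qquad\text{for all states }\eta_n\text{ on }\HH^{\otimes n}.
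\end{equation}
Taking $\eta_n=\rho^{\otimes n}$ gives the first inequality in~\eqref{sandwich}. The second follows from Axiom~\ref{ax1}, and the third from Lemma~\ref{iid}.

It remains to deduce~\eqref{strong} from~\eqref{weak}. Suppose that~\eqref{strong} fails. Let $\tau_0\in\FF_1$ have full rank, and put $\rho_u:=(1-u)\tau_0+u\rho$. We have $\Delta(\tau_0)=0<\kappa(r)\lmin(\tau_0)$. By continuity, there is $u\in(0,1)$ with $\Delta(\rho_u)=\kappa(r)\lmin(\rho_u)$.

Then~\eqref{linear} holds with $H_{\rho_u}$ in place of $H_\rho$. Applied to $\tau_0$, it gives $\Tr\tau_0H_{\rho_u}\le0$. Applied to $\rho^{\otimes n}$, it gives
\[
D^\infty(\rho\|\FF)\ge\Tr\rho H_{\rho_u}\ge\frac1u\Tr\rho_uH_{\rho_u}=\frac{\kappa(r)}u\lmin(\rho_u)>\kappa(r)\lmin(\rho).
\]
This contradicts~\eqref{weak}. Hence~\eqref{strong}, the conclusion of Lemma~\ref{ball}, and~\eqref{key} hold for every weakly resourceful state.
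\end{proof}

\begin{proof}[Proof of part (b)]
Let $B_n\in\co(\FF_1^{\otimes n,\iid})$ be given by Lemma~\ref{upper} with $\KK=\FF_1$. By~\eqref{minimax}, there is a state in $\co(\cB_n)$ whose type II error is at least half of $\beta_\e(\rho^{\otimes n}\|\cB_n)$. Averaging it with $B_n$ costs at most another factor of $2$. It thus suffices to prove~\eqref{second} for $\beta_\e(\rho^{\otimes n}\|\sigma_n)$, where $\sigma_n\in\FF_n$ is an arbitrary sequence with $\sigma_n\ge B_n/2$.

Let $Q_n(s):=\Tr[(\rho^{\otimes n})^{1-s}\sigma_n^s]$. By~\eqref{odd},
\begin{equation}\label{Ks}
K_s:=\big(G(s)^\dag G(s)\big)^{-\frac1{1-s}}=e^{-\frac s{1-s}H}+O(s^3),\qquad X(s)X(s)^\dag=e^{s(\log\rho-H)}+O(s^3).
\end{equation}
We bound $Q_n(s)$ from below using~\eqref{dom} and the operator monotonicity of the $s$th power. We bound it from above using~\eqref{key} and~\eqref{renyi}. The result is
\[
(2N_n)^{-s}\big(\Tr\rho^{1-s}X(s)X(s)^\dag\big)^n\le Q_n(s)\le\big(\Tr\rho K_s\big)^{n(1-s)} .
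\]
These two bounds agree to second order in $s$. Indeed, expanding~\eqref{Ks} gives
\begin{align*}
\Tr\rho^{1-s}X(s)X(s)^\dag&=1-s\Delta+\tfrac12s^2\Tr\rho H^2+O(s^3),\\
(1-s)\log\Tr\rho K_s&=-s\Delta+\tfrac12s^2V+O(s^3).
\end{align*}
Hence, for small $s>0$ and with constants independent of $n$,
\begin{equation}\label{mgf}
\log Q_n(s)=-ns\Delta+\tfrac12ns^2V+O\big(ns^3+s\log(n+1)\big).
\end{equation}

Let $Z_n$ be the Nussbaum--Szko\l a variable of $\rho^{\otimes n}$ and $\sigma_n$, and let $\nu_n$ be the law of $(Z_n-n\Delta)/\sqrt n$. Let $\nu$ be the centred normal law of variance $V$, which is a point mass if $V=0$. Setting $s=u/\sqrt n$ in~\eqref{mgf} shows that
\[
\int e^{-uy}\,d\nu_n(y)\longrightarrow e^{u^2V/2}=\int e^{-uy}\,d\nu(y)\qquad\text{for all }u>0 .
\]
By Vitali's theorem, the convergence extends to complex $u$ with $\re u>0$. By L\'evy's theorem on the line $\re u=1$, the measures $e^{-y}d\nu_n(y)$ converge weakly to $e^{-y}d\nu(y)$. So $\nu_n\to\nu$ vaguely, and also weakly because $\nu$ is a probability measure.

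Fix $\delta>0$, and let $\gamma_\pm:=n\Delta+\sqrt n\big(\sqrt V\Phi^{-1}(\e)\pm\delta\big)$. Then $\limsup_n\Pr\{Z_n<\gamma_-\}<\e$ and $\limsup_n\Pr\{Z_n>\gamma_+\}<1-\e$. By Lemma~\ref{li}, there is $C>0$ such that
\[
Ce^{-\gamma_+}\le\beta_\e(\rho^{\otimes n}\|\sigma_n)\le e^{-\gamma_-}
\]
for all large $n$. As $\delta$ was arbitrary,~\eqref{second} follows.
\end{proof}

\begin{proof}[Proof of part (c)]
Let $\KK$ be the set of Hermitian $Y$ with $\|Y-\id\|_2\le r$ and $h(Y)\le1$. The function $\Gamma(z):=G(\bar z)^\dag$ belongs to $\UU$, and $\Gamma(1+it)\Gamma(1+it)^\dag=\Xi(-t)\in\KK$ for almost every $t$. Lemma~\ref{upper} provides a positive definite $T\in\co\{Y^{\otimes k}:Y\in\KK\}$ with
\[
\Tr\rho^{\otimes k}\log T\ge k\Delta-\log N_k .
\]
By Lemma~\ref{mult}, $\Tr\sigma_{mk}T^{\otimes m}\le1$ for all $m$ and all $\sigma_{mk}\in\FF_{mk}$.

Measure $\log T$ on each of $m=\lfloor n/k\rfloor$ blocks, and ignore the remaining copies. Accept the null hypothesis if the outcomes add up to at least $\gamma:=m(k\Delta-\log N_k-1)$. The type I error vanishes by the law of large numbers. The type II error is at most $e^{-\gamma}$ by Markov's inequality.
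\end{proof}

\subsection{Some corollaries of Theorem~\ref{main}}

\begin{proof}[Proof of Corollary~\ref{ent}]
Axiom~\ref{ax1} is clear for $\SEP$. Gurvits and Barnum~\cite{GB} proved that a Hermitian $Y$ on $AB$ with $\|Y-\id\|_2\le1$ is separable, that is, a sum of tensor products of positive semi-definite operators. Conditioning a separable state on such a product leaves it separable. So Axiom~\ref{ax2} holds with $r=1$. Since $\kappa(1)=\log2-\frac12$, this proves~(a).

For~(b), let $\SEP'_n$ be the separable states of $(A'B')^n$, and let $h'_n(K):=\max_{\tau\in\SEP'_n}\Tr\tau K$. Let $\sigma$ be separable across $(AA')^n:(BB')^n$, and take $K>0$ with $h'_n(K)=1$. By Lemma~\ref{ball}, $\Xi(t)$ is separable for almost every $t$. Hence $\Tr_{(AB)^n}[\sigma(\Xi(t)^{\otimes n}\otimes\id)]$ is separable, and its trace is at most $1$ by~\eqref{key}. Therefore $\Tr[\sigma(\Xi(t)^{\otimes n}\otimes K)]\le1$.

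Apply Lemma~\ref{lower} with $\Gamma(z)=G(z)^{\otimes n}\otimes K^{z/2}$, and optimise over $\sigma$ and $K$. This gives
\begin{equation}\label{add}
E_R(\eta^{\otimes n})\ge n\Delta(\rho)+\sup_{K>0}\big\{\Tr\omega^{\otimes n}\log K-\log h'_n(K)\big\}.
\end{equation}
The measured relative entropy satisfies $D_{\mathrm M}(\alpha\|\tau)=\sup_{K>0}\{\Tr\alpha\log K+1-\Tr\tau K\}$~\cite{BFT}. By $-\log x\ge1-x$ and Sion's theorem, the supremum in~\eqref{add} is at least $\min_{\tau\in\SEP'_n}D_{\mathrm M}(\omega^{\otimes n}\|\tau)$.

By convexity, this minimum is attained at a permutation-invariant $\tau$. For such states, $D_{\mathrm M}(\omega^{\otimes n}\|\tau)\ge D(\omega^{\otimes n}\|\tau)-C\log(n+1)$, where $C$ depends only on the dimension of $A'B'$~\cite[Lemma~2.4]{BBH}. Dividing~\eqref{add} by $n$ and letting $n\to\infty$ gives $E_R^\infty(\eta)\ge E_R^\infty(\rho)+E_R^\infty(\omega)$. For $\eta=\rho\otimes\omega$ the reverse inequality holds too, because tensor products of separable states are separable.
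\end{proof}

\begin{proof}[Proof of Corollary~\ref{magic}]
Axiom~\ref{ax1} is again clear. Let $d=2^N$, and expand $Y-\id=\sum_Py_PP$ in the $d^2$ Pauli strings. By Cauchy--Schwarz, $\sum_P|y_P|\le\sqrt d\,\|Y-\id\|_2$. If this is at most $1$, then
\[
Y=\Big(1-\sum_P|y_P|\Big)\id+\sum_P|y_P|\big(\id+\operatorname{sgn}(y_P)P\big)
\]
is a non-negative combination of eigenprojectors of Pauli strings. Conditioning on the outcome of a Pauli measurement and discarding qubits both preserve stabiliser states. So Axiom~\ref{ax2} holds with $r=d^{-1/2}$. Finally, $\kappa(r)\ge r^2\kappa(1)$ by~\eqref{psi}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{double}]
Since $\rho^{\otimes n}\in\cA_n$, the upper bound follows from Theorem~\ref{main}(b). For the lower bound, let $\rho'\in\cA_1$ and $\rho_u:=(1-u)\rho+u\rho'$, with $0\le u<1$. With $X$ the extremal function of $\rho$, Lemma~\ref{iid} and the minimality of $\rho$ give
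\[
\Tr\rho_u\big(\log\rho_u-2X'(0)\big)\ge\Delta(\rho_u)\ge D^\infty(\rho_u\|\FF)\ge D^\infty(\rho\|\FF)=\Delta(\rho).
\]
Equality holds throughout at $u=0$. Differentiating the left-hand side there, we find $\Tr\rho'H_\rho\ge\Delta(\rho)$. By~\eqref{Ks}, it follows that $\max_{\rho'\in\cA_1}\Tr\rho'K_s\le1-s\Delta(\rho)+O(s^2)$.

Fix $\delta>0$. As $K_s\to\id$ when $s\to0$, Lemma~\ref{mult} for the family $\cA$ applies to $K_s$ for small $s$. Combining it with~\eqref{key} and~\eqref{renyi}, we find $s>0$ such that
\[
\Tr\rho_n^{1-s}\sigma_n^s\le e^{-ns(\Delta(\rho)-\delta)}\qquad\text{for all }n,\ \rho_n\in\cA_n,\ \sigma_n\in\FF_n .
\]
By the inequality of Audenaert et al.~\cite{Aud07}, for each such pair and each $\gamma$ there is a test $E$ with
\[
\Tr\rho_n(\id-E)+e^\gamma\Tr\sigma_nE\le e^{s\gamma}\Tr\rho_n^{1-s}\sigma_n^s .
\]
Take $\gamma=n(\Delta(\rho)-2\delta)$. The right-hand side is then at most $e^{-ns\delta}$. So $\beta_\e(\rho_n\|\sigma_n)\le e^{-\gamma}$ for all pairs once $n$ is large, and~\eqref{minimax} completes the proof.
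\end{proof}

\subsection{Sharpness: proof of Proposition~\ref{sharp}}

\begin{proof}[Proof of part (a)]
We use Werner states, as in~\cite{VW,Aud01}. The transition point $\delta=2/m$ below already appears in~\cite{Aud01} for the PPT problem. Let $S$ be the swap operator on $\mathbb C^m\otimes\mathbb C^m$, and for $0<\delta<1$ set
\[
\sigma:=\frac{\id+S}{2m(m+1)}+\frac{\id-S}{2m(m-1)},\qquad\rho:=\sigma(\id-\delta S).
\]
The state $\sigma$ is separable~\cite{Werner}, and $\Tr\tau S\ge0$ for all separable $\tau$. So $X(z)=\sigma^{z/2}$ is extremal for $\rho$, with the constant witness $\Xi=\id-\delta S$. Hence
\[
\Delta(\rho)=D(\rho\|\sigma)=\varphi(\delta):=\tfrac{1+\delta}2\log(1+\delta)+\tfrac{1-\delta}2\log(1-\delta),\qquad\lmin(\rho)=\frac{1-\delta}{m(m+1)} .
\]

On two copies, let $\tau_2$ be the product of the standard maximally entangled states of $A_1A_2$ and of $B_1B_2$. It is separable across $A_1A_2:B_1B_2$. The derivative at $u=0$ of $D(\rho^{\otimes2}\|(1-u)\sigma^{\otimes2}+u\tau_2)$ is
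\[
1-\Tr\tau_2\,\Xi^{\otimes2}=\frac{2\delta}m-\delta^2 .
\]
This is negative for $\delta>2/m$, and then $E_R^\infty(\rho)\le\frac12E_R(\rho^{\otimes2})<\Delta(\rho)$. As $\delta$ decreases to $2/m$, the ratio $\Delta(\rho)/\lmin(\rho)$ tends to
\[
c_m:=m^2\varphi(2/m)\,\frac{m+1}{m-2}.
\]
Since $\varphi(\delta)=\sum_{k\ge1}\frac{\delta^{2k}}{2k(2k-1)}$, the sequence $c_m$ decreases from $c_3=36\,\varphi(2/3)<9$ to $2$.
\end{proof}

\begin{proof}[Proof of part (b)]
The boundary of the separable cone contains positive definite operators. For any closed convex set with non-empty interior, the points with a unique supporting hyperplane are dense in the boundary. So there is a separable state $\sigma>0$ that admits, up to positive multiples, exactly one Hermitian $W\ne0$ with $\Tr\sigma W=0$ and $\Tr\tau W\ge0$ for all $\tau\in\SEP_1$.

We may assume that $\sigma$ and $W$ do not commute. Indeed, for invertible $M=M_A\otimes M_B$, the pair $(M\sigma M^\dag,M^{-\dag}WM^{-1})$ has the same properties after normalisation. If all these pairs commuted, $M\sigma WM^{-1}$ would always be Hermitian. Then $\sigma W$ would commute with every $M^\dag M$, and so be a multiple of $\id$. Being traceless, it would vanish, which is impossible.

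For small $\delta>0$, the state
\[
\rho:=\sigma-\delta\int_0^1\sigma^vW\sigma^{1-v}\,dv
\]
lies in the interior of the set of full-rank states obeying~\eqref{weakent}. It does not commute with $\sigma$, as one sees in an eigenbasis of $\sigma$. The derivative of the logarithm at $\sigma$ maps $\rho$ to $\id-\delta W$. So the derivative of $D(\rho\|\cdot)$ at $\sigma$ in the direction $\tau-\sigma$ is $\delta\Tr\tau W$, which is non-negative for separable $\tau$. Hence $E_R(\rho)=D(\rho\|\sigma)$.

Suppose that $\Delta(\rho)=E_R(\rho)$. By the uniqueness in Proposition~\ref{exist}, $\sigma^{z/2}$ is extremal for $\rho$. Then $\id-\Xi(t)$ supports the separable cone at $\sigma$, so it equals $a(t)W$ with $a(t)\ge0$. But $\Xi(t)=\sigma^{it/2}\Xi(0)\sigma^{-it/2}$, so $\|\id-\Xi(t)\|_2$ does not depend on $t$, and $a(t)$ is constant. Thus $\Xi(0)=\sigma^{-1/2}\rho\sigma^{-1/2}$ commutes with $\sigma$, a contradiction.

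We conclude that $E_R^\infty(\rho)=\Delta(\rho)<E_R(\rho)$. By continuity of $\Delta$ and $E_R$, the same holds on a neighbourhood of $\rho$.
\end{proof}

\section{Conclusion}

For weakly resourceful full-rank states, the two obstacles to evaluating the generalised Stein exponent can be dealt with separately. Non-commutativity has a real effect, and it is captured exactly by the single-copy quantity $\Delta$. Correlations among the copies have no further effect, even at second order. The filtering axiom, which was introduced to handle a correlated null hypothesis, thus also handles a correlated alternative in this range, and block measurements suffice there. For entanglement, this determines $E_R^\infty$ on an open set of entangled states in every dimension, and it shows that those states are additive with every other state.

The range is a thin layer around the free states, and it shrinks with the dimension because $\lmin(\rho)\le1/d$. By Proposition~\ref{sharp}(a), this cannot be avoided as far as the formula is concerned. That example does not limit additivity, which we leave open when neither state is weakly entangled. Our argument also says nothing about states that are not of full rank. Finally, the best dimension-independent constant in Corollary~\ref{ent}(a) lies between $\log2-\frac12$ and $2$, and we do not know its value.

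\end{document}
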